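# The Price of Learning from Failures: How Far Contrastive Post-Training Can Fall Below Success Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning (SFT) on successful rollouts, or success conditioning, is often supplemented with a hinge loss on success–failure pairs. Sarangi and Sinha (2026) proved that the supplement helps in contextual bandits for suitable hyperparameters, and gave a two-step MDP in which it hurts. We determine how much it can hurt. For both the reference-reweighted and the unweighted loss, we find the worst-case shortfall relative to success conditioning, up to absolute constants, jointly in the horizon, the base success probability, the SFT weight and the margin. Reweighting gives a horizon-free guarantee, which is strongest at a constant margin. Without reweighting, no fixed margin gives one. No other state-wise update can keep the bandit performance of the large-margin hinge and have a smaller worst-case shortfall, and we compute this minimax value exactly.

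## 1 Introduction

A learner that observes binary outcomes can imitate its successful rollouts, and it can also move away from its failed ones. Imitation alone never lowers the value of the base policy (Russo, 2026). Practical objectives often do both, adding a pairwise term to the likelihood of successes (Zhao et al., 2023; Pang et al., 2024).

Sarangi and Sinha (2026) analyze the population minimizers of such objectives, with hinge margin $\delta$ and SFT weight $\lambda$. In a bandit, the minimizers are at least as good as success conditioning once $\lambda$ and $\delta$ are large. In one two-step MDP, they are worse for every $\lambda$ and $\delta$. That example rules out an exact extension of the bandit theorem, but leaves room for an approximate one. The loss of value might always be small, or might disappear under a better objective. This raises the question studied here: what is the strongest guarantee relative to success conditioning that survives in sequential problems?

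### 1.1 Our Contributions

Let $H$ be the horizon, $p$ the success probability of the base policy, and $\ell=\ln(1/p)$. All our lower bounds use deterministic transitions, as in token-by-token generation.

**(1) Matching upper and lower bounds -** We show that the worst-case shortfall is $\Theta(\min\{1,\sqrt N/\lambda\})$ for an explicit $N=N(H,p,\delta)$ (Theorem 3.1).

**(2) The roles of the reference and the margin -** With deterministic transitions and a long horizon, the reweighted loss has small shortfall exactly when $\lambda\gg\sqrt\ell$ at a constant margin, and when $\lambda\gg\ell$ at a large one. The unweighted loss needs $\lambda\gg\sqrt H+\ell$ at every margin.

**(3) A limit for all state-wise updates -** For $\delta\ge1/4$, any update that does as well as the reweighted loss on two-action bandits obeys the same lower bound (Theorem 3.2). In the large-margin limit we find the exact minimax shortfall and show that the hinge attains it (Theorem 3.3). For $\lambda=1$ it equals $(1-\sqrt p)/(1+\sqrt p)$.

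**(4) Near-total failure at every margin -** On a single instance, success conditioning has value at least $1-\varepsilon$, while both losses have value at most $\varepsilon$ for all margins and all $\lambda\in(0,\Lambda]$. The horizon is $O(\Lambda^2\ln(1/\varepsilon))$, and the factor $\Lambda^2$ is optimal (Theorem 3.4).

### 1.2 Related Work

**Success conditioning and contrastive objectives.** The closest work is Sarangi and Sinha (2026), whose model we use. Their losses descend from SLiC-HF (Zhao et al., 2023) and DPO (Rafailov et al., 2023). Their Lemma 3.7 uses a state that has low base value but is easy to improve, and the "gates" in our constructions come from that idea. Russo (2026, Proposition 6.1) bounds the value lost by an approximation to success conditioning in terms of its excess cross-entropy and a distribution-shift ratio. Brun and Sun (2026) study iterated success conditioning. None of these works determines the size of the shortfall.

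**Comparing policy updates.** It is known that moving further toward a greedy policy need not increase value in an MDP (Shani et al., 2019; Lee, 2020, revised version). Theorem 3.3 gives the exact cost of such a move beyond success conditioning. Our upper bound uses the performance-difference identity (Kakade and Langford, 2002) and a variant of the total-variance argument (Azar et al., 2013). Hellinger distance also underlies the horizon-free imitation bounds of Foster et al. (2024).

## 2 Preliminaries

**Instances -** An instance is a finite MDP with initial law $\mu$, in which every episode ends within $H$ decisions, together with a base policy $\pi_0$. An episode that ends at the terminal state $s$ succeeds with probability $g(s)$. The functions $V_\pi$ and $Q_\pi$ are success probabilities under $\pi$, with $V_\pi=g$ at terminal states. At every decision state, $\pi_0$ has full support and $0<V_{\pi_0}<1$. A bandit is the case $H=1$.

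**Conditioned policies -** At a fixed decision state $s$, write
$$b=\pi_0(\cdot\mid s),\qquad Q=Q_{\pi_0}(s,\cdot),\qquad V=V_{\pi_0}(s),\qquad y=1-V.$$
The success- and failure-conditioned policies are
$$\alpha=\pi_0^+(\cdot\mid s)=\frac{bQ}{V},\qquad \beta=\pi_0^-(\cdot\mid s)=\frac{b(1-Q)}{y}.$$
Thus $b=V\alpha+y\beta$. Let $\mathcal A_+=\{a:Q(a)>0\}$.

**Contrastive policies -** Fix $\lambda>0$ and $\delta\ge0$. At each state, $\pi_{\rm rw}$ and $\pi_{\rm unw}$ minimize
$$\sum_{a,a'}\alpha(a)\beta(a')\,[\delta+u(a')-u(a)]_+-\lambda\sum_a\alpha(a)\ln\pi(a).\tag{1}$$
The score is $u=\ln(\pi/b)$ for the reweighted loss and $u=\ln\pi$ for the unweighted loss. We use two known facts.

**Lemma 2.1** (Sarangi and Sinha, 2026, proof of Theorem 3.6, and Theorem 3.1).

1. *Every minimizing sequence for (1) converges to the same distribution, which we call the minimizer. Its support is $\mathcal A_+$, and it uniquely minimizes (1) with all sums restricted to $\mathcal A_+$.*
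2. *$V_{\pi_{\rm rw}}(s)\ge V_{\pi_0}(s)$ at every state.*

Whenever
$$\pi^\lambda:=\alpha+\frac{\alpha-\beta}{\lambda}\tag{2}$$
has positive entries, both minimizers equal $\pi^\lambda$ at large margins (their Lemma B.5). This extrapolation beyond $\alpha$ produces the bandit improvement.

**Shortfall -** The shortfall of a policy is
$$\Delta(\pi)=V_{\pi_0^+}(\mu)-V_\pi(\mu).$$
For $p>0$, let $\mathcal M(H,p)$ be the instances with horizon at most $H$, deterministic transitions, and one initial state of base value at least $p$. Let $\mathcal M(H,0)$ be all instances of horizon at most $H$, including stochastic ones. The number of actions is unrestricted.

**Definition 2.2** (State-wise rules). A state-wise rule is any map from pairs $(b,Q)$ to action distributions. It defines a policy by being applied at every decision state.

The tabular population minimizer of any per-state loss built from $b$ and $Q$ is such a rule. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

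## 3 Main results

We first determine the shortfall of the two hinge losses. We then ask whether another objective, or a tuned margin, can avoid it. All proofs are in Appendix B.

### 3.1 The worst-case shortfall of $\pi_{\rm rw}$ and $\pi_{\rm unw}$

**Theorem 3.1.** *Let $H\ge2$, $0\le p\le e^{-4}$, $\lambda>0$ and $\delta\ge0$. Put $\ell=\ln(1/p)$, $m=\min\{H,\ell\}$, and*
$$N_{\rm rw}=\min\Big\{H,\frac{\ell}{\delta^2}\Big\}+m\min\{m,e^\delta\},\qquad N_{\rm unw}=H+m^2,$$
*where division by zero gives $\infty$. Then, for $\star\in\{{\rm rw},{\rm unw}\}$,*
$$c\min\Big\{1,\frac{\sqrt{N_\star}}\lambda\Big\}\le\sup_{\mathcal M(H,p)}\Delta(\pi_\star)\le C\min\Big\{1,\frac{\sqrt{N_\star}}\lambda\Big\}.$$
*The lower bounds hold with deterministic transitions, and for $\pi_{\rm rw}$ with two actions.*

So $\sqrt{N_\star}$ is the order of SFT weight needed to stay close to success conditioning. For $H\ge\ell$ it is as follows.

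| Loss | Margin | Order of $\sqrt{N_\star}$ |
|---|---|---|
| reweighted | $\delta\le\sqrt{\ell/H}$ | $\sqrt H$ |
| reweighted | $\sqrt{\ell/H}\le\delta\le1$ | $\sqrt\ell/\delta$ |
| reweighted | $1\le\delta\le\ln\ell$ | $\sqrt{\ell e^\delta}$ |
| reweighted | $\delta\ge\ln\ell$ | $\ell$ |
| unweighted | any | $\sqrt H+\ell$ |

Over all stochastic instances, the orders are $\min\{H,\sqrt{He^\delta}\}$ with reweighting and $H$ without.

The quantity $\ell$ appears because, along a successful trajectory, the log of the base value can rise by at most $\ell$. This limits the total discrepancy between $\alpha$ and $\beta$. At a constant margin, $\pi_{\rm rw}$ departs from $\alpha$ only to the extent that $\alpha$ and $\beta$ differ. A small margin lets it depart at nearly uninformative states, and a large margin lets it almost delete rare actions. The unweighted minimizer can depart from $\alpha$ even where $\alpha=\beta$, so its errors accumulate over the whole horizon.

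### 3.2 No state-wise rule keeps the bandit gain at a lower price

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\delta\ge1/4$. Suppose a state-wise rule $\Phi$ has value at least that of $\pi_{\rm rw}$ on every two-action bandit. Then*
$$\sup_{\mathcal M(H,p)}\Delta(\Phi)\ge c\min\{1,\sqrt{N_{\rm rw}}/\lambda\}.$$

Thus $\pi_{\rm rw}$ is minimax optimal, up to a constant, among rules that are as good as it is on bandits. At large margins the constant can be removed. Call a rule *$\lambda$-improving* if its value is at least that of $\pi^\lambda$ on every two-action bandit where (2) has positive entries.

**Theorem 3.3.** *For every $p\in(0,1)$ and $\lambda>0$,*
$$\min_{\Phi\ \lambda\text{-improving}}\ \sup_H\ \sup_{\mathcal M(H,p)}\Delta(\Phi)=\Psi_\lambda(p):=\max_{p\le w\le1}(1-w)\bigg[1-\Big(\frac{p(1-w)}{w(1-p)}\Big)^{1/\lambda}\bigg].$$
*The minimum is attained by any rule that assigns to each $(b,Q)$ a limit point, as $\delta\to\infty$, of $\pi_{\rm rw}$ or of $\pi_{\rm unw}$.*

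For $\lambda=1$ the maximum is at $w=\sqrt p$, giving
$$\Psi_1(p)=\frac{1-\sqrt p}{1+\sqrt p}.$$
If the base policy succeeds 1% of the time, every $1$-improving rule therefore has worst-case shortfall at least $9/11$. For each fixed $\lambda$, $\Psi_\lambda(p)\to1$ as $p\to0$.

Here the margin tends to infinity for a fixed instance. Theorem 3.1 fixes the margin first, which is why it separates the two losses.

### 3.3 Tuning the margin does not prevent near-total failure

The instances behind Theorem 3.1 may depend on $\delta$. The next one defeats all margins at once.

**Theorem 3.4.** *For every $\varepsilon\in(0,1/2]$ and $\Lambda\ge1$, there is a two-action instance with deterministic transitions and horizon $O(\Lambda^2\ln(1/\varepsilon))$ such that*
$$V_{\pi_0^+}(\mu)\ge1-\varepsilon,\qquad \max\{V_{\pi_{\rm rw}}(\mu),V_{\pi_{\rm unw}}(\mu)\}\le\varepsilon$$
*for all $0<\lambda\le\Lambda$ and $\delta\ge0$. For $\varepsilon\le1/4$, any such instance has horizon $\Omega(\Lambda^2)$.*

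## 4 Conclusion

The bandit guarantee of Sarangi and Sinha extends to MDPs with an additive error of order $\min\{1,\sqrt{N_\star}/\lambda\}$, and this order cannot be improved. Reweighting with a constant margin minimizes it, up to constants, within their family. At large margins, a state-wise objective can have a smaller worst-case error only by giving up part of the bandit gain.

## A Limitations

**Per-step population losses.** The results concern exact tabular minimizers of losses applied at each decision. A loss applied to whole responses defines a bandit, to which the lower bounds do not apply. Nor do they cover updates that re-estimate action values after changing the policy.

**Worst-case instances.** The constructions use stochastic terminal outcomes. Some randomness is necessary: if transitions and outcomes are both deterministic, $\pi_0^+$, $\pi_{\rm rw}$ and $\pi_{\rm unw}$ all have value one. The unweighted lower bound in Theorem 3.1 uses up to $O(m+e^\delta)$ actions. We make no claim about typical tasks.

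## B Proofs of technical results

Throughout, $\pi$ denotes either contrastive policy unless stated otherwise.

### B.1 Auxiliary lemmas

**Lemma B.1** (Stationarity). *There are $\sigma_{aa'}\in[0,1]$, for $a,a'\in\mathcal A_+$, equal to $1$ if $u(a)-u(a')<\delta$ and to $0$ if $u(a)-u(a')>\delta$, such that for all $a\in\mathcal A_+$,*
$$\lambda(\pi(a)-\alpha(a))=\alpha(a)B_a-\beta(a)A_a,\tag{3}$$
*where $A_a=\sum_{a'\in\mathcal A_+}\alpha(a')\sigma_{a'a}$ and $B_a=\sum_{a'\in\mathcal A_+}\beta(a')\sigma_{aa'}$ lie in $[0,1]$. If $\alpha$ has full support, then*
$$u(a')-u(a)<\delta\ \text{ for all }a'\ne a\ \Longrightarrow\ \lambda(\pi(a)-\alpha(a))\le\alpha(a)-\beta(a),\tag{4}$$
$$u(a)-u(a')>\delta\ \text{ for all }a'\ne a\ \Longrightarrow\ \lambda(\pi(a)-\alpha(a))=-(1-\alpha(a))\beta(a).\tag{5}$$

*Proof.* The restricted loss is a finite convex function of the logits on $\mathcal A_+$. Its SFT term has gradient $\lambda(\pi-\alpha)$. The hinge of the pair $(a,a')$ has subgradients $\sigma_{aa'}(e_{a'}-e_a)$. At the minimizer, zero belongs to the sum of the subdifferentials, which gives (3). The terms with $a'=a$ cancel in (3), and (4) and (5) follow by substitution. ∎

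At each decision state, define the squared Hellinger distances
$$\rho^2=\sum_a(\sqrt\alpha-\sqrt\beta)^2,\qquad h^2=\sum_a(\sqrt\beta-\sqrt b)^2,\qquad k^2=\sum_a(\sqrt\alpha-\sqrt b)^2.$$
On $\mathcal A_+$, define the scaled deviation
$$x(a)=\lambda\Big(\frac{\pi(a)}{\alpha(a)}-1\Big)=B_a-A_a\frac{\beta(a)}{\alpha(a)}.$$
Split it as $x=x_1-x_2$, where $x_1=\max\{x,-2\}$ and $x_2=(-2-x)_+$.

**Lemma B.2** (Size of the deviation).

1. *For either loss, $|x_1|\le2$ and $\mathbb E_\alpha x_2\le2\rho^2$.*
2. *For $\pi_{\rm rw}$, $x_2\le e^\delta/y$.*
3. *For $\pi_{\rm rw}$, put $\theta=\min\{\delta,1\}$. If $\lambda\theta\ge16$, then $\sum_{\mathcal A_+}(\alpha+\beta)x_1^2\le C\rho^2/\theta^2$.*

*Proof.* (1) We have $-\beta/\alpha\le x\le1$. Hence $|x_1|\le2$ and $\alpha x_2\le(\beta-2\alpha)_+$. Now use
$$2(\sqrt\beta-\sqrt\alpha)^2-(\beta-2\alpha)=(\sqrt\beta-2\sqrt\alpha)^2\ge0.$$

(2) Let $a$ minimize $x$, and hence $\pi/\alpha$. If $\sigma_{a'a}>0$, then $u(a')-u(a)\le\delta$. Since $u=\ln(\pi/\alpha)+\ln(Q/V)$, this forces $Q(a')\le e^\delta Q(a)$. Therefore $A_a\le e^\delta Q(a)/V=e^\delta\alpha(a)/b(a)$, and
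$$x(a)\ge-e^\delta\beta(a)/b(a)\ge-e^\delta/y.$$

(3) Let $U=\{a\in\mathcal A_+:e^{-\theta/4}\le\beta(a)/\alpha(a)\le e^{\theta/4}\}$ and $\kappa=\sum_{a\notin U}(\alpha+\beta)\le2$. Outside $U$,
$$(\sqrt\alpha-\sqrt\beta)^2\ge(1-e^{-\theta/8})^2\max\{\alpha,\beta\},$$
so $\kappa\le C\rho^2/\theta^2$.

On $U$ we have $|x|\le2$, so $|x|/\lambda\le\theta/8$ and $|\ln(\pi/\alpha)|\le\theta/7$. Since $b$ lies between $\alpha$ and $\beta$, also $|\ln(\alpha/b)|\le\theta/4$. Thus $|u|<\delta/2$ on $U$, and $\sigma_{aa'}=1$ for all $a,a'\in U$.

For $a\in U$, it follows that $A_a,B_a\ge1-\kappa$ and $|x(a)|\le|1-\beta(a)/\alpha(a)|+2\kappa$. Because $\beta\le2\alpha$ on $U$, we also have $(\alpha+\beta)(1-\beta/\alpha)^2\le18(\sqrt\alpha-\sqrt\beta)^2$ there. So $U$ contributes at most $C(\rho^2+\kappa)$ to the sum, and its complement contributes at most $4\kappa$. ∎

For a function $f$ on decision states, write
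$$\mathsf S[f]=\mathbb E_{\pi_0^+}\sum_{t<T}f(S_t),$$
where $T\le H$ is the termination time. At a fixed state, $S'$ denotes the next state. Put
$$z=\sqrt{\beta/b}=\sqrt{(1-Q)/y}.$$
Then $\mathbb E_b(z-1)^2=h^2$ and $\mathbb E_bz=1-h^2/2$.

The ratio $\alpha/b$ increases with $Q$. By Chebyshev's association inequality, $\mathbb E_\alpha f\le\mathbb E_bf$ whenever $f$ is a nonincreasing function of $Q$. Together with Jensen's inequality, this gives
$$\mathbb E_\alpha z\le1-h^2/2,\qquad \mathbb E\big[\sqrt{y(S')}\mid s,a\big]\le\sqrt y\,z(a).\tag{6}$$

**Lemma B.3** (Total discrepancy). *In the setting of Theorem 3.1,*
$$\mathsf S[\sqrt y\,\rho^2]\le8m,\qquad \mathsf S[\sqrt y\,\rho^2\,\mathbf 1\{V>1/2\}]\le32.$$

*Proof.* By (6), one step of $\pi_0^+$ lowers the expectation of $\sqrt y$ by at least $\sqrt y\,h^2/2$. Telescoping gives $\mathsf S[\sqrt y\,h^2]\le2$.

Since $k^2\le2$, we have $\mathsf S[k^2]\le2H$. Also $k^2\le{\rm KL}(\alpha\|b)=\mathbb E_\alpha\ln(Q/V)$. With deterministic transitions this is the expected increment of $\ln V_{\pi_0}$, so $\mathsf S[k^2]\le\ell$. Hence $\mathsf S[k^2]\le2m$ in all cases. The first claim follows from $\rho^2\le2h^2+2k^2$ and $m\ge1$.

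For the second, $b-\beta=V(\alpha-\beta)$ and $\sqrt b+\sqrt\beta\le2(\sqrt\alpha+\sqrt\beta)$ give $h\ge V\rho/2$. Thus $\rho^2\le16h^2$ when $V>1/2$. ∎

Define the failure probabilities $F(s)=1-V_\pi(s)$ and $F_a=1-Q_\pi(s,a)$, and let $\bar F=\mathbb E_\alpha F_a$.

**Lemma B.4** (Failure probabilities). *For $\pi_{\rm rw}$, $F_a\le yz(a)^2$ and $\bar F\le y$. For $\pi_{\rm unw}$ with $\lambda^2\ge H$, $\bar F\le2\sqrt y$.*

*Proof.* For $\pi_{\rm rw}$, Lemma 2.1(2) gives $F_a\le1-Q(a)=yz(a)^2$. Association gives $\mathbb E_\alpha(1-Q)\le y$.

For $\pi_{\rm unw}$, equation (3) gives
$$\begin{aligned}\lambda(\mathbb E_\pi z-\mathbb E_\alpha z)&=\sum_{a,a'\in\mathcal A_+}\alpha(a)\beta(a')\sigma_{aa'}\big(z(a)-z(a')\big)\\&\le\mathbb E_\alpha(z-1)_++\mathbb E_\beta(1-z)_+\le\mathbb E_b|z-1|\le h.\end{aligned}$$
The middle inequality uses association for the first term, and $\beta\le b$ on $\{z\le1\}$ for the second. Hence
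$$\mathbb E_\pi z\le1-\frac{h^2}2+\frac h\lambda\le1+\frac1{2\lambda^2}.$$
By (6), each step of $\pi$ multiplies the expectation of $\sqrt y$ by at most this factor. From any reachable state $s'$,
$$F(s')=\mathbb E_\pi[y(S_T)\mid s']\le\mathbb E_\pi\big[\sqrt{y(S_T)}\mid s'\big]\le e^{H/(2\lambda^2)}\sqrt{y(s')}\le2\sqrt{y(s')}.$$
Averaging over $a\sim\alpha$ and $S'$, and applying (6), proves the claim. ∎

### B.2 Proof of the upper bounds in Theorem 3.1

Write $N=N_\star$. Since $\Delta\le1$, we may assume $\lambda\ge16\sqrt N$. Lemma B.4 then gives $\bar F\le2\sqrt y$ for both losses.

Let $G_a=F_a-\bar F$ and
$$d(s)=F(s)-\bar F=\lambda^{-1}\mathbb E_\alpha[xG].$$
Telescoping $F$ along a trajectory of $\pi_0^+$ gives $\Delta(\pi)=\mathsf S[d]$. Put $D=\mathsf S[d_+]\ge\Delta(\pi)$. We have
$$\lambda d_+\le I_1+I_2,\qquad I_1=\mathbb E_\alpha|x_1G|,\qquad I_2=\mathbb E_\alpha[x_2(-G)_+].$$

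**A total-variance bound.** With the convention $0/0=0$, let
$$J=\mathbb E_\alpha\frac{G_a^2}{\sqrt{F_a}+\sqrt{\bar F}},$$
so that $\mathbb E_\alpha G^2\le2J$. The identity
$$F_a^{3/2}-\bar F^{3/2}-\tfrac32\sqrt{\bar F}\,G_a=\big(\sqrt{F_a}-\sqrt{\bar F}\big)^2\big(\sqrt{F_a}+\tfrac12\sqrt{\bar F}\big)$$
shows that $\mathbb E_\alpha F_a^{3/2}\ge\bar F^{3/2}+J/2$. Also $\bar F^{3/2}\ge F(s)^{3/2}-\frac32d_+$. By Jensen's inequality,
$$\mathbb E_{\pi_0^+}[F(S')^{3/2}\mid s]-F(s)^{3/2}\ge\tfrac12J-\tfrac32d_+.$$
Telescoping yields $\mathsf S[J]\le W:=2+3D$.

**Bounds for both losses.** Lemma B.2(1) gives $I_1\le2\sqrt{2J}$. Since $(-G)_+\le\bar F$, it also gives $I_2\le2\rho^2\bar F\le4\sqrt y\,\rho^2$. By Cauchy–Schwarz and Lemma B.3,
$$\mathsf S[I_1]\le C\sqrt{HW},\qquad \mathsf S[I_2]\le32m.\tag{7}$$

**A second bound on $I_2$ for $\pi_{\rm rw}$.** States with $V>1/2$ contribute at most $128$ to $\mathsf S[I_2]$, by Lemma B.3. Where $V\le1/2$, Lemma B.2(1, 2) gives
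$$I_2^2\le2J\,\mathbb E_\alpha x_2^2\le8e^\delta\rho^2J\le12e^\delta\sqrt y\,\rho^2J.$$
Cauchy–Schwarz gives $\mathsf S[I_2]\le C\sqrt{me^\delta W}$. Together with (7), this shows $\mathsf S[I_2]\le C\sqrt{N_{\rm rw}W}$.

**A second bound on $I_1$ for $\pi_{\rm rw}$.** Let $\theta=\min\{\delta,1\}$. Then $\min\{H,m/\theta^2\}\le N_{\rm rw}$, by the first term of $N_{\rm rw}$ if $\delta\le1$ and by the second otherwise. If $H\le m/\theta^2$, then (7) already gives $\mathsf S[I_1]\le C\sqrt{N_{\rm rw}W}$.

Otherwise $m/\theta^2\le N_{\rm rw}$, so $\lambda\theta\ge16$. Since $b\ge\min\{\alpha,\beta\}$, we have $\alpha z\le\max\{\alpha,\beta\}$. Cauchy–Schwarz, Lemma B.4 and Lemma B.2(3) give
$$I_1^2\le J\,\mathbb E_\alpha\big[x_1^2(\sqrt{F_a}+\sqrt{\bar F})\big]\le J\sqrt y\;\mathbb E_\alpha[x_1^2(z+1)]\le CJ\sqrt y\,\rho^2/\theta^2.$$
Thus $\mathsf S[I_1]\le C\sqrt{mW}/\theta\le C\sqrt{N_{\rm rw}W}$ in this case too.

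**Conclusion.** For both losses we have shown $\lambda D\le C\sqrt{N(2+3D)}$. If $D\le1$, then $\Delta\le D\le C\sqrt{5N}/\lambda$. If $D>1$, then $\lambda D\le C\sqrt{5N}\,D$, so $\Delta\le1\le C\sqrt{5N}/\lambda$. ∎

### B.3 MDP constructions

**Trees with prescribed conditioned policies.** Fix full-support distributions $\alpha,\beta$ and a root value $p\in(0,1)$. States are words over the actions, and an action appends a letter. Write $o(v)=v/(1-v)$. Assign values to words by
$$v(\varnothing)=p,\qquad o(v(\omega a))=o(v(\omega))\,\frac{\alpha(a)}{\beta(a)}.$$
At an interior word of value $v$, use the base policy $b=v\alpha+(1-v)\beta$. Then $b(a)v(\omega a)=v\alpha(a)$. So if every leaf $\omega$ has base value $v(\omega)$, every interior word has its assigned base value, and its conditioned policies are $\alpha$ and $\beta$.

**Gates.** A gate of value $v$ and payoff $g\in(v,1]$ is a decision state. One action has base probability $v/g$ and leads to a terminal state with success probability $g$. All other actions lead to certain failure. The base value of the gate is $v$. Success conditioning obtains $g$ there, and no policy obtains more.

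**Lemma B.5** (Accumulating a bias). *Let $n\ge1$ be an integer, and let an action $a_0$ have $\alpha(a_0)=q\in[\frac1{4n},\frac12]$. For a word $\omega$, let $X(\omega)$ be its number of letters $a_0$ minus $q|\omega|$. Build the tree above, stopping at length $n$ or as soon as $|X|\ge R:=\sqrt{nq}$. Suppose every word in it has $v<1/2$.*

*Then gates can be placed at the leaves so that every policy $\pi$ with $\pi(a_0\mid\omega)\le q-\gamma$ at all interior words, for some $\gamma>0$, satisfies*
$$\Delta(\pi)\ge\tfrac1{48}\min\big\{1,\gamma\sqrt{n/q}\big\}.$$
*The horizon is at most $n+1$.*

*Proof.* Since $R\ge1/2$, every leaf has $|X|\le R+1\le3R$. Give its gate the payoff $\frac34+X/(12R)\in[\frac12,1]$. Let $\tau$ be the time at which a leaf is reached. Under $\pi_0^+$, the process $X$ is a martingale. So $\Delta(\pi)\ge Y/(12R)$, where $Y=-\mathbb E_\pi X_\tau$.

Under $\pi$, the increment at time $t<\tau$ has conditional mean $-\gamma_t\le-\gamma$. Its conditional second moment is $q(1-q)-\gamma_t(1-2q)\le q$. Since $|X_t|<R$ for $t<\tau$,
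$$Y=\mathbb E_\pi\sum_{t<\tau}\gamma_t\ge\gamma\,\mathbb E_\pi\tau,\qquad \mathbb E_\pi X_\tau^2\le2RY+q\,\mathbb E_\pi\tau.$$
The stopping rule ensures $X_\tau^2+q\tau\ge R^2$. Therefore $R^2\le2RY+2qY/\gamma$, which gives $Y/R\ge\frac14\min\{1,\gamma R/q\}$. ∎

**Proof of the lower bounds in Theorem 3.1.** We may assume $p>0$. For $p=0$, choosing any $\ell\ge\max\{4,H,H\delta^2\}$ gives the same $N_\star$. We apply Lemma B.5 four times.

**(a) Reweighted loss, $\delta\le1/4$.** Use two actions $a_0,a_1$ and set
$$n=\min\Big\{H-1,\Big\lfloor\frac{\ell}{16\delta^2}\Big\rfloor\Big\},\qquad \eta=\delta+\frac1{4\sqrt n}\le\frac12,\qquad q=\frac12,\qquad \beta(a_0)=\frac{1-\eta}2.$$
Every word in the tree has $X\le\sqrt{n/2}+1/2$. At a word of length $t$,
$$\ln\frac{o(v)}{o(p)}=-\frac t2\ln(1-\eta^2)+X\ln\frac{1+\eta}{1-\eta}\le n\eta^2+4\eta\sqrt n.$$
Since $\eta\sqrt n\le(\sqrt\ell+1)/4$ and $\ell\ge4$, this is at most $57\ell/64$. As $\ln o(p)\le-\ell+0.02$, every word has $v<1/2$.

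At each interior word it follows that
$$\ln\frac{b(a_1)}{b(a_0)}=\ln\frac{1+(1-v)\eta}{1-(1-v)\eta}>\eta.$$
Suppose $\pi(a_0)>\frac12-\frac1{24\sqrt n}$. Then $\ln(\pi(a_0)/\pi(a_1))>-\frac1{4\sqrt n}$, so $u(a_0)-u(a_1)>\delta$. By (5), $\pi(a_0)\le q-\frac1{8\lambda}$. We may therefore take $\gamma=\min\{\frac1{8\lambda},\frac1{24\sqrt n}\}$, and Lemma B.5 gives $\Delta\ge c\min\{1,\sqrt n/\lambda\}$.

Finally, $n\ge\frac1{32}\min\{H,\ell/\delta^2\}$, while $N_{\rm rw}\le3\min\{H,\ell/\delta^2\}$ in this range.

**(b) Reweighted loss, $\delta\ge1/4$.** Use two actions and set
$$n=\min\{H-1,\lfloor\ell\rfloor\}\ge\frac m2,\qquad \frac{1-q}q=\min\{e^{\delta-1/8},2n\},\qquad \beta(a_0)=\frac12.$$
Then $nq\ge1/3$ and $q\le\frac12-\frac1{33}$. Each ratio $\alpha/\beta$ is below $2$, so $o(v)\le2^\ell o(p)<1$ throughout.

Suppose $\pi(a_0)>0.95q$. Since $b(a_0)\le b(a_1)$,
$$u(a_1)-u(a_0)<\ln\frac{1-q}q+\ln\frac{1.05}{0.95}<\delta.$$
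By (4), $\pi(a_0)\le q-\frac1{33\lambda}$. We may take $\gamma=\min\{\frac1{33\lambda},\frac q{20}\}$, and obtain $\Delta\ge c\min\{1,\sqrt{n/q}/\lambda\}$.

Here $n/q\ge c\,m\min\{m,e^\delta\}$. Also $N_{\rm rw}\le17m\min\{m,e^\delta\}$, because $\min\{H,\ell/\delta^2\}\le16m$.

**(c) Unweighted loss, the term $m^2$.** Take $n$ as in (b), $q=1/(4n)$ and $\beta(a_0)=1/2$. Add $8n$ actions that share the remaining mass of $\alpha$, and of $\beta$, equally. Again $\alpha/\beta<2$, so $v<1/2$ throughout. By symmetry and uniqueness of the minimizer, $\pi$ is constant on the added actions.

If $\pi(a_0)>1/(8n)$, then $a_0$ has strictly the largest score, and (4) gives $\pi(a_0)\le q-\frac1{4\lambda}$. So $\gamma=\min\{\frac1{4\lambda},\frac1{8n}\}$ is valid, and $\Delta\ge c\min\{1,m/\lambda\}$.

**(d) Unweighted loss, the term $H$.** Take $n=H-1$, $q=1/2$ and $\alpha=\beta$, with $\lceil3e^\delta\rceil$ further actions of equal mass. Then $v\equiv p<1/2$, and $\pi$ is again constant on the added actions.

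If $\pi(a_0)>1/4$, every other action has probability below $e^{-\delta}/4$, and (5) gives $\pi(a_0)=q-\frac1{4\lambda}$. So $\gamma=\frac14\min\{1,1/\lambda\}$ is valid, and $\Delta\ge c\min\{1,\sqrt H/\lambda\}$. The larger of the bounds in (c) and (d) proves the unweighted claim. ∎

**Proof of Theorem 3.2.** Use construction (b). Each interior word presents a two-action bandit $(b,Q)$ with $Q(a_0)<Q(a_1)$. A rule whose value on that bandit is at least that of $\pi_{\rm rw}$ satisfies $\Phi(a_0)\le\pi_{\rm rw}(a_0)\le q-\gamma$. Lemma B.5 therefore applies to $\Phi$ with the same $\gamma$. ∎

### B.4 Proof of Theorem 3.3

**Upper bound.** Let $\pi^\infty$ be a limit point of either minimizer as $\delta\to\infty$, and suppose $\pi^\infty(a)>0$. Along the corresponding sequence, $u(a)$ is bounded below and all scores are bounded above. Eventually $\sigma_{a'a}=1$ for every $a'\in\mathcal A_+$, so $A_a=1$. By (3),
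$$\pi^\infty(a)\le\alpha(a)+\frac{\alpha(a)-\beta(a)}\lambda\qquad\text{whenever }\pi^\infty(a)>0.\tag{8}$$
If (2) has positive entries, then $\pi^\infty\le\pi^\lambda$ coordinatewise. Both sum to one, so they are equal. Hence $\pi^\infty$ is $\lambda$-improving.

For $t>0$ we have $1+(1-t)/\lambda\le t^{-1/\lambda}$. So (8) implies $\pi^\infty(a)/\alpha(a)\le(\alpha(a)/\beta(a))^{1/\lambda}$ whenever $\pi^\infty(a)$ and $\beta(a)$ are positive.

Fix an instance in $\mathcal M(H,p)$, and let $P^\infty$ and $P^+$ be the path laws of $\pi^\infty$ and $\pi_0^+$. Consider a path $\omega$ with $P^\infty(\omega)>0$ and terminal success probability $w_\omega<1$. Necessarily $w_\omega>0$. At each step $\alpha(a)/\beta(a)=o(Q(a))/o(V)$, and these ratios telescope because transitions are deterministic. Thus
$$\frac{P^+(\omega)}{P^\infty(\omega)}\ge\Big(\frac{o(p)}{o(w_\omega)}\Big)^{1/\lambda}.$$
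In $\Delta(\pi^\infty)=\sum_\omega(P^\infty(\omega)-P^+(\omega))(1-w_\omega)$, only such paths can contribute positively. Summing over them,
$$\Delta(\pi^\infty)\le\sum_\omega P^\infty(\omega)(1-w_\omega)\Big[1-\Big(\frac{o(p)}{o(w_\omega)}\Big)^{1/\lambda}\Big]\le\Psi_\lambda(p).$$
The last step uses that the bracket is negative when $w_\omega<p$.

**Lower bound.** Let $\Phi$ be $\lambda$-improving. Fix $w\in(p,1)$, an integer $n\ge1$ and $\lambda'\in(0,\lambda)$. Put $\kappa=1-(o(p)/o(w))^{1/n}$. Use two actions, *go* and *exit*, with
$$\alpha(\text{go})=\frac{\lambda'}{\lambda'+\kappa},\qquad \beta(\text{go})=(1-\kappa)\,\alpha(\text{go}).$$
Then $\beta(\text{exit})=(1+\lambda')\,\alpha(\text{exit})$.

Build the tree of Appendix B.3, stopping at the first exit or after $n$ steps. Each exit leads to a gate of payoff $1$. The word consisting of $n$ letters *go* has value $w$, and we make it terminal with success probability $w$.

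At every interior word, $\pi^\lambda(\text{exit})=(1-\lambda'/\lambda)\,\alpha(\text{exit})\in(0,1)$, and *go* has the larger base action value. So $\Phi(\text{go})\ge\pi^\lambda(\text{go})\ge\lambda'/\lambda$. Success conditioning fails only at the last word, and therefore
$$\Delta(\Phi)\ge(1-w)\big[(\lambda'/\lambda)^n-(1+\kappa/\lambda')^{-n}\big].$$
Let $\lambda'\uparrow\lambda$ and then $n\to\infty$. Since $n\kappa\to\ln(o(w)/o(p))$, the right side tends to $(1-w)[1-(o(p)/o(w))^{1/\lambda}]$. Taking the supremum over $w$ completes the proof. ∎

### B.5 Proof of Theorem 3.4

Put $\gamma=1/(13\Lambda)$ and $n=\lceil2\gamma^{-2}\ln(2/\varepsilon)\rceil$. Take a complete binary tree of depth $2n$ with the uniform base policy, so that the two losses coincide on it.

Give the root the value $(\varepsilon/2)2^{-n}$. During the first $n$ steps, actions $1$ and $2$ multiply the value by $6/5$ and $4/5$. During the last $n$ steps, they multiply it by $8/5$ and $2/5$. All values are at most $\varepsilon/2\le1/4$.

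Let $K_1$ and $K_2$ count the uses of action $1$ in the two phases. Call a leaf *good* if
$$K_1\le(3/5+\gamma/2)n\quad\text{and}\quad K_2\ge(4/5-\gamma/2)n.$$
Good leaves are gates of payoff $1$. Every other leaf is terminal, with success probability equal to its assigned value.

The assigned values $v$ are then the base values. We have $\alpha(1)=3/5$ in the first phase and $\alpha(1)=4/5$ in the second. In both,
$$\beta(1)=\frac{1/2-v\,\alpha(1)}{1-v}\in\Big[\frac25,\frac12\Big].$$
By Hoeffding's inequality, $\pi_0^+$ reaches a good leaf, and so succeeds, with probability at least $1-2e^{-n\gamma^2/2}\ge1-\varepsilon$.

Now fix $\lambda\le\Lambda$ and $\delta\ge0$.

- **Case $\delta\ge\ln(7/3)$.** At a first-phase state, either $\pi(1)\ge7/10$, or (4) applies to action $2$ and gives $\pi(1)\ge\frac35+\frac1{10\lambda}$. Either way, $\pi(1)\ge3/5+\gamma$.
- **Case $\delta<\ln(7/3)$.** At a second-phase state, either $\pi(1)<7/10$, or (5) applies to action $1$ and gives $\pi(1)\le\frac45-\frac2{25\lambda}$. Either way, $\pi(1)\le4/5-\gamma$.

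In each case, comparison with a binomial variable and Hoeffding's inequality show that $\pi$ reaches a good leaf with probability at most $e^{-n\gamma^2/2}\le\varepsilon/2$. All other leaves pay at most $\varepsilon/2$. Hence $V_\pi(\mu)\le\varepsilon$, and the horizon is $2n+1$.

For the last claim, apply Theorem 3.1 with $p=0$, $\delta=1$ and $\lambda=\Lambda$. It gives $\Delta(\pi_{\rm rw})\le C\sqrt H/\Lambda$. A shortfall of at least $1-2\varepsilon\ge1/2$ therefore requires $H\ge c\Lambda^2$. ∎
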